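# Trace-Homoscedastic Distributions: When Spherical and Normal Distributions Agree in High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature vectors of unit norm are often classified with a Gaussian model for each class. Hamsici and Martinez (2007) showed that this is Bayes optimal for certain equally likely pairs of spherical distributions, which share all their variances and differ by a planar rotation. In this paper, we show that in high effective dimensionality only one number needs to be shared: the trace of the covariance matrix. For $n$ Fisher-Bingham classes with arbitrary parameters and priors, the Gaussian model adds at most $K(n-1)(r^{-1/2}+\eta)$ to the Bayes error. Here $K$ is an absolute constant, $r$ is the effective dimensionality, and $\eta$ is a normalized difference of traces. We then prove a converse. For two classes that keep a positive overlap as $r\to\infty$, the added error vanishes for all priors if and only if $\eta\to0$. For two equally likely von Mises-Fisher classes, the largest added error converges to $\Phi(\sqrt{9\ln(9/8)})-\Phi(\sqrt{8\ln(9/8)})\approx1.42\%$. Finally, we give a closed-form correction of the Gaussian classifier that is asymptotically optimal with no condition on the traces.

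**Keywords:** Directional Data, Fisher-Bingham Distributions, Normal Distributions, Homoscedasticity, Reducible Error.

## 1. Introduction

Images, documents and gene expression profiles are routinely normalized to unit length before they are classified. The data then lies on the sphere $S^{p-1}$, where the natural models are the von Mises-Fisher (vMF), Bingham and Kent distributions. These have difficult normalizing constants. It is much simpler to compute the mean and covariance matrix of each class and apply the Gaussian rule.

Hamsici and Martinez (2007, Theorems 6, 9 and 11) found cases in which this loses nothing. Their *spherical-homoscedastic* pairs consist of a distribution and a rotated copy of it, with equal priors. For Bingham and Kent distributions the rotation must act in the plane of two principal axes, and the Kent case needs two further inequalities. All other configurations were studied by simulation. This leaves the following question: *which properties must spherical classes share for the Gaussian rule to be accurate, and how much is lost when they do not share them?*

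We answer this question for the whole Fisher-Bingham family when the effective dimensionality $r$ is large. For vMF classes, $r=p$. Our main result, Theorem 6, bounds the added error by $K(n-1)(r^{-1/2}+\eta)$, where $\eta$ compares the traces of the covariance matrices. The spectra, orientations and priors are otherwise unrelated, and the classes may come from different subfamilies. Theorem 9 shows that the condition on the traces is necessary. Theorem 10 shows that the linear dependence on $\eta$ is optimal and finds the exact limiting worst case for vMF classes. Some dimensional term must remain in the bound, because exact equivalence fails under these weaker hypotheses (Proposition 11).

Section 2 defines the models and reviews related work. Section 3 compares the Gaussian and spherical likelihoods of one class. Section 4 proves the main bound, and Section 5 treats classes with different traces. The corrected classifier is derived in Section 6. We conclude in Section 7.

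## 2. Spherical Data and Their Gaussian Models

### 2.1 Distributions and Classifiers

A Fisher-Bingham distribution has density
$$f(x)\propto\exp\{\kappa\mu^Tx+x^TAx\}$$
with respect to surface measure on $S^{p-1}$, where $\kappa\ge0$, $|\mu|=1$ and $A$ is symmetric (Mardia and Jupp, 2000). It is vMF if $A=0$, Bingham if $\kappa=0$, and Kent if $A\mu=0$ and $\operatorname{tr}A=0$. Let $m$ and $\Sigma$ be its mean and covariance matrix, and let $g$ be the density of $\mathcal N(m,\Sigma)$. Note that $\operatorname{tr}\Sigma=1-|m|^2$.

Given $n\ge2$ classes with priors $\pi_i>0$, the *Gaussian classifier* selects a label $\hat\jmath(x)$ that maximizes $\pi_jg_j(x)$. Its *reducible error*, the amount it adds to the Bayes error, is
$$\Delta=\int_{S^{p-1}}\Big(\max_i\pi_if_i-\pi_{\hat\jmath}f_{\hat\jmath}\Big).$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Phi$ for the standard normal distribution function.

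### 2.2 Effective Dimensionality

Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A$. For $z>a_1$, put
$$C=\tfrac12(zI-A)^{-1},\qquad \xi=\kappa C\mu .$$
Then $f$ is the law of $Y\sim\mathcal N(\xi,C)$ conditioned on $|Y|=1$. As $z$ increases, $\operatorname{tr}C+|\xi|^2$ decreases from $\infty$ to $0$. We fix the unique $z$ for which
$$\operatorname{tr}C+|\xi|^2=1. \tag{1}$$
This is the saddlepoint used by Kume and Wood (2005). We define the scale $s$ and the *effective dimensionality* $r$ by
$$s=\sqrt2\,\|C\|_F,\qquad r=\frac{\|C\|_F^2}{\|C\|^2}=\sum_{k=1}^p\Big(\frac{z-a_1}{z-a_k}\Big)^2 .$$

Every vMF has $r=p$. In general, (1) gives $2(z-a_p)\ge\max(p,\kappa)$, and hence
$$r\ge p\Big(1-\frac{2(a_1-a_p)}{\max(p,\kappa)}\Big)_+^2 .$$
For a Kent distribution, $|\xi|=\kappa/(2z)\le1$. If $2\|A\|\le\theta\kappa$ with $\theta<1$, it follows that $r\ge p(1-\theta)^2/(1+\theta)^2$, whatever the concentration.

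### 2.3 Earlier Results

The closest work is that of Hamsici and Martinez (2007), described above. Vencálek et al. (2020) proved Bayes optimality of depth classifiers for equally likely, rotationally symmetric, unimodal classes that differ only in location. Tsagris and Alenazi (2019) compared spherical classifiers numerically. Zabolotnii (2026) studied the error of the Gaussian rule for elliptical classes in $\mathbb R^p$.

More is known about a single distribution. Dryden (2005), extending work of Watson and Chikuse, obtained Gaussian limits when $\kappa$ is of order $\sqrt p$ and the covariance is nearly isotropic. Bagyan and Richards (2023) and Wu et al. (2026) derived expansions of the Bingham constant and moments. These results do not bound $\Delta$, and we know of no earlier uniform bound for it.

Our tools are adapted from several sources. Fourier bounds for the density of a Gaussian quadratic form appear in Götze et al. (2017) and Bobkov et al. (2020). The integration by parts is that of the Malliavin-Stein method (Nourdin and Peccati, 2012; Hu et al., 2013). Dey and Terlov (2021) developed Stein's method for conditional limits.

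## 3. The Gaussian Likelihood on the Sphere

From now on, $K$ is an absolute constant that may change from line to line, and $O(\cdot)$ has an absolute implied constant. A subscript $k$ allows dependence on $k$. We put $\varepsilon=r^{-1/2}$ and assume that $r$ exceeds a large absolute constant $r_0$.

Introduce the variables
$$Z=C^{-1/2}(x-\xi),\qquad H=C/s,\qquad u=2C^{1/2}\xi/s,$$
$$w=u^TZ=\frac{2\xi^T(x-\xi)}{s},\qquad Q=Z^THZ-\operatorname{tr}H,\qquad U=(Z,Q)\in\mathbb R^{p+1}.$$
Here $\|H\|_F^2=1/2$ and $\|H\|=\varepsilon/\sqrt2$. By (1), $|x|^2-1=s(w+Q)$. The sphere is therefore the set $N=0$, where
$$N=\omega^TU,\qquad \omega=(\alpha,\beta)=\frac{(u,1)}{\sqrt{1+|u|^2}} .$$
In particular, $w=-Q$ on the sphere.

The symbols $\mathbb E$ and $\|\cdot\|_2$ denote expectation and the $L^2$ norm for standard normal $Z$, that is, for $x=Y$. The symbol $\mathbb E_0$ denotes expectation for $x\sim f$. For a function $F$, let $h_F$ be the density of the signed measure $\mathbb E[F\,1\{N\in\cdot\}]$, and let $h=h_1$. If $F$ is continuous, the coarea formula shows that $h_F$ is continuous near $0$ and that $\mathbb E_0F=h_F(0)/h(0)$.

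We will use hypercontractivity: a polynomial of degree $k$ in $Z$ satisfies $(\mathbb EF^4)^{1/4}\le3^{k/2}\|F\|_2$. Our first result applies to any quadratic form with large effective dimensionality.

**Lemma 1** *Let $N=N_0+a^TZ+Z^TBZ$ have variance one, with $B$ symmetric, $\|B\|_F^2\ge r\|B\|^2>0$ and $r\ge2k+6$. For every polynomial $F$ of degree at most $k$, the function $h_F$ is continuously differentiable, vanishes at infinity, and satisfies $|h_F|+|h_F'|\le K_k\|F\|_2$.*

**Proof** Take $B$ diagonal, with entries $b_l$. The characteristic function $\chi$ of $N$ satisfies
$$-\ln|\chi(t)|=\frac14\sum_l\ln(1+4t^2b_l^2)+\frac12\sum_l\frac{t^2a_l^2}{1+4t^2b_l^2}.$$
Put $c=2\|B\|_F^2=1-|a|^2$ and $y=2t^2/r$. The numbers $4t^2b_l^2$ are at most $cy$ and sum to $rcy$. Concavity of the logarithm gives
$$-\ln|\chi(t)|\ge\frac r4\Big[\ln(1+cy)+\frac{(1-c)y}{1+cy}\Big]\ge\frac r4\ln(1+y).$$
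Since $(1+2t^2/r)^{-r/4}$ decreases in $r$, we obtain $|\chi(t)|\le K_k(1+|t|)^{-k-3}$.

Next, let $\Xi=(I-2\mathrm itB)^{-1}$. For $v\in\mathbb R^p$,
$$\mathbb E\big[e^{v^TZ-|v|^2/2}e^{\mathrm itN}\big]=\chi(t)\exp\{\mathrm it\,v^T\Xi a+\tfrac12v^T(\Xi-I)v\}.$$
The $j$th derivative at $v=0$ is $\mathbb E[\mathrm{He}_j(Z)e^{\mathrm itN}]$, where $\mathrm{He}_j$ is the Hermite tensor. It equals $\chi(t)$ times a sum of at most $K_j$ tensor products of $\mathrm it\Xi a$ and $\Xi-I$. We have $|\Xi a|\le1$ and $\|\Xi-I\|_F\le2|t|$. Its Frobenius norm is thus at most $K_j(1+|t|)^j|\chi(t)|$.

Expanding $F$ in Hermite tensors gives $|\mathbb E[Fe^{\mathrm itN}]|\le K_k\|F\|_2(1+|t|)^{-3}$. Fourier inversion completes the proof. ■

We can now describe the vector $U$ on the sphere.

**Lemma 2** *The following hold.*

*(a) $h(0)=(2\pi)^{-1/2}+O(\varepsilon)$.*

*(b) $|\mathbb E_0U|+\|\operatorname{Cov}_0U-(I-\omega\omega^T)\|_F\le K\varepsilon$.*

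*(c) Along any sequence of distributions with $r\to\infty$, any nonconstant affine functions of $x\sim f$, once standardized, converge in law to $\mathcal N(0,1)$.*

*(d) If $q$ is a polynomial of degree at most two and $\|q\|_2\le1/4$, then $\mathbb E_0e^{|q|}\le K$.*

**Proof** For a polynomial vector field $W$, let $\nabla^*W=Z^TW-\operatorname{div}W$. Gaussian integration by parts gives
$$h_{\nabla^*W}=-\big(h_{W\cdot\nabla N}\big)'. \tag{2}$$
For $v=(v',v_0)\in\mathbb R^{p+1}$, put $J_v=v'+v_0HZ$. Then $\nabla^*J_v=v^TU$ and
$$J_v\cdot\nabla(\tilde v^TU)=v^T\tilde v+R(v,\tilde v),$$
where
$$R(v,\tilde v)=(2\tilde v_0v'+v_0\tilde v')^THZ+v_0\tilde v_0\,(2|HZ|^2-1).$$
For unit vectors, $\|R(v,\tilde v)\|_2\le K\varepsilon$.

(a) Let $R=R(\omega,\omega)$. With $W=J_\omega$, Eq. (2) reads $th(t)=-h'(t)-h_R'(t)$. Evaluate this at zero, and also integrate it over $(0,\infty)$. Lemma 1 then gives
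$$h'(0)=O(\varepsilon),\qquad h(0)=\mathbb EN_++O(\varepsilon).$$
Stein's equation $\gamma'(t)-t\gamma(t)=t_+-(2\pi)^{-1/2}$ has a solution with $|\gamma'|\le1$ (Nourdin and Peccati, 2012, Chapter 3). Since $\mathbb E[N\gamma(N)]=\mathbb E[\gamma'(N)(1+R)]$, we get $|\mathbb EN_+-(2\pi)^{-1/2}|\le\mathbb E|R|$. This proves (a).

(b, c) In (2), split $W\cdot\nabla N$ into its mean and a centered part. For $W$ of degree at most $k$, and $r$ large in terms of $k$, this gives
$$|\mathbb E_0\nabla^*W|\le K_k\big(\varepsilon\,|\mathbb E[W\cdot\nabla N]|+\operatorname{Var}(W\cdot\nabla N)^{1/2}\big). \tag{3}$$
Let $v\perp\omega$ be a unit vector and take $W=(v^TU)^kJ_v$. Then
$$\nabla^*W=(v^TU)^{k+1}-k(v^TU)^{k-1}(1+R(v,v)),\qquad W\cdot\nabla N=(v^TU)^kR(v,\omega).$$
By (3), Lemma 1 and hypercontractivity,
$$\mathbb E_0(v^TU)^{k+1}=k\,\mathbb E_0(v^TU)^{k-1}+O_k(\varepsilon),$$
where the first term on the right is absent for $k=0$. On the sphere $U\perp\omega$, so every affine function of $x$ is an affine function of some such $v^TU$. The method of moments proves (c).

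The cases $k=0,1$ give $|\mathbb E_0U|\le K\varepsilon$ and $\|\Lambda\|\le K\varepsilon$, where $\Lambda=\mathbb E_0UU^T-(I-\omega\omega^T)$. To obtain the Frobenius bound, take $W=BZ$ with $B$ symmetric, $B\alpha=0$ and $\|B\|_F=1$. Now $W\cdot\nabla N=2\beta Z^TBHZ$ has mean $O(1)$ and standard deviation $O(\varepsilon)$. By (3),
$$\mathbb E_0Z^TBZ-\operatorname{tr}B=O(\varepsilon).$$
Hence the compression of $\Lambda$ to $\{(v',0):v'\perp\alpha\}$ has Frobenius norm $O(\varepsilon)$. This subspace has codimension at most two. The rest of $\Lambda$ therefore has rank at most four, and its operator norm is $O(\varepsilon)$. This proves (b).

(d) Write $q=q_0+l^TZ+Z^TBZ-\operatorname{tr}B$, so that $q_0^2+|l|^2+2\|B\|_F^2\le1/16$. Direct integration gives $\mathbb Ee^q\le K$. Under the law tilted by $e^q$, we have $Z=\Xi l+\Xi^{1/2}Z'$, where $Z'$ is standard normal and $\Xi=(I-2B)^{-1}$ has spectrum in $[1/2,2]$.

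As a polynomial in $Z'$, $N$ has quadratic part $\beta\,\Xi^{1/2}H\Xi^{1/2}$. The squared ratio of its Frobenius and operator norms is at least $r/16$. The linear part is $\Xi^{1/2}(\alpha+2\beta H\Xi l)$, so the variance is at least
$$\beta^2/4+(|\alpha|-\varepsilon)_+^2/2\ge1/K.$$
By Lemma 1, the tilted density $h_{e^q}/\mathbb Ee^q$ is at most $K$. With (a), this gives $\mathbb E_0e^q\le K$. The same argument applies to $-q$. ■

By (d), every quadratic $q$ has exponential tails under $f$ at the scale $\|q\|_2$. In particular, $w=-Q$ has exponential tails at scale one, however large $|u|$ may be.

The next theorem isolates the two terms by which the Gaussian log-likelihood differs from the true one.

**Theorem 3** *There are an absolute constant $K_0$ and a function $T\ge1$ with $\mathbb E_0e^T\le K$ such that, at every point of the sphere,*
$$\ln g=\ln f-\tfrac12w^2-\ln s+\tfrac12\ln\tfrac2\pi+\zeta,\qquad|\zeta|\le K_0\varepsilon(T+w^2). \tag{4}$$
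*Moreover,*
$$\operatorname{tr}\Sigma=\operatorname{tr}C+O(\varepsilon s),\qquad \hat s:=\sqrt2\,\|\Sigma\|_F=s\,(1+O(\varepsilon)). \tag{5}$$
*Statement (4) also holds with $s$ and $w$ replaced by $\hat s$ and $\hat w=2m^T(x-m)/\hat s$, and $\mathbb E_0e^{|\hat w|/K}\le K$.*

**Proof** Let
$$V=(I+uu^T)^{1/2}Z=Z+w\vartheta,\qquad \vartheta=\frac{u}{1+\sqrt{1+|u|^2}},$$
so that $|\vartheta|\le1$ and $|V|^2=|Z|^2+w^2$. Let $g_0$ be the Gaussian density of $x$ under which $V$ is standard normal. If $\varphi$ is the density of $Y$, then $g_0=\sqrt{1+|u|^2}\,e^{-w^2/2}\varphi$.

The density of $|Y|^2$ at one equals both $\frac12\int_{S^{p-1}}\varphi$ and $h(0)/(s\sqrt{1+|u|^2})$. Hence, on the sphere,
$$g_0=\frac{2h(0)}s\,e^{-w^2/2}f. \tag{6}$$

The map $V\mapsto(Z,-w)$ is a linear isometry onto $\omega^\perp$, and its value on the sphere is $U$. By Lemma 2(b), $V$ has mean $\nu$ and covariance $(I-B)^{-1}$ under $f$, with $|\nu|+\|B\|_F\le K\varepsilon$. It has the same mean and covariance under $g$. Since $\ln\det(I-B)=-\operatorname{tr}B+O(\varepsilon^2)$,
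$$\ln(g/g_0)=\tfrac12(V^TBV-\operatorname{tr}B)+\nu^T(I-B)V+O(\varepsilon^2).$$
Substituting $V=Z+w\vartheta$ gives $|\ln(g/g_0)|\le K\varepsilon(1+w^2+|q_1|+q_2)$, where
$$q_1=\varepsilon^{-1}\big[\tfrac12(Z^TBZ-\operatorname{tr}B)+\nu^T(I-B)Z\big],\qquad q_2=\varepsilon^{-2}(\vartheta^TBZ)^2 .$$
Both are quadratics of bounded $L^2$ norm. Now (4) follows from (6) and Lemma 2(a, d), with $T=1+(|q_1|+q_2)/K$.

Let $y=m-\xi=C^{1/2}\mathbb E_0Z$. By Lemma 2(b), both $|y|^2$ and $2\xi^Ty=-s\,\mathbb E_0Q$ are $O(\varepsilon s)$. Also $\|\Sigma-C\|_F\le K\|C\|\le K\varepsilon s$. Since $\operatorname{tr}\Sigma-\operatorname{tr}C=|\xi|^2-|m|^2$, this proves (5).

Finally, $\hat s\hat w=sw+2y^TC^{1/2}Z-2\xi^Ty-2|y|^2$. Therefore
$$|\hat w-w|\le K\varepsilon(1+|w|+|l^TZ|)$$
for some unit vector $l$. This gives the exponential moment of $\hat w$. After adding $(l^TZ)^2/K$ to $T$, it also gives $|\hat w^2-w^2|\le K\varepsilon(T+w^2)$ and $w^2\le K(T+\hat w^2)$. The second form of (4) follows. ■

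## 4. Trace-Homoscedastic Distributions

The terms $w^2/2$ and $\ln s$ in (4) need not be small. For classification, however, they only have to cancel between classes in the region where the classes overlap. We will see that this depends on a single number.

**Definition 4** *For two classes, let*
$$\eta_{ij}=\frac{|\operatorname{tr}\Sigma_i-\operatorname{tr}\Sigma_j|}{\max(\|\Sigma_i\|_F,\|\Sigma_j\|_F)},$$
*and let $\eta=\max_{i,j}\eta_{ij}$. The classes are trace-homoscedastic if $\eta=0$ or, equivalently, if their mean vectors have equal length.*

For several classes we set $r=\min_ir_i$ and $\varepsilon=r^{-1/2}$, and we write $P_i$ and $\mathbb E_i$ for probability and expectation under $f_i$. We take $r_0$ large enough that $K_0\varepsilon\le1/2$. For an ordered pair $(i,j)$, define
$$s=\max(s_i,s_j),\qquad d=\xi_i-\xi_j,$$
$$D=1+\frac{|d|^2+\|C_i-C_j\|_F}{\varepsilon s},\qquad \delta=\frac{|\xi_i|^2-|\xi_j|^2}{s}.$$
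By (1) and (5),
$$\sqrt2\,|\delta|=\eta_{ij}(1+O(\varepsilon))+O(\varepsilon). \tag{7}$$

Let $\Omega_{ij}=\{x\in S^{p-1}:\pi_jg_j\ge\pi_ig_i\}$. By (4), on this set
$$\pi_if_i\,e^{-\psi}\le\pi_jf_j\,e^{K_0\varepsilon T_j}, \tag{8}$$
where
$$\psi=\tfrac12(w_i^2-w_j^2)+\ln(s_i/s_j)+K_0\varepsilon(T_i+w_i^2+w_j^2).$$
Note that $\psi\le w_i^2+T_i+\ln(s/s_j)$. Given any set $E$ and any $t>0$, apply (8) on $\Omega_{ij}\cap E\cap\{w_i^2+T_i\le t\}$. The Cauchy-Schwarz inequality and the tail bounds for $w_i$ and $T_i$ give
$$\pi_iP_i(\Omega_{ij})\le\pi_i\big[P_i(E^c)+Ke^{-\sqrt t/K}\big]+K\pi_j\frac s{s_j}\,e^tP_j(E)^{1/2}. \tag{9}$$

The following lemma treats nearby and distant classes separately.

**Lemma 5** *(a) If $\varepsilon D\le1/4$, then $|s_i-s_j|\le\sqrt2\,\varepsilon Ds\le s/2$ and*
$$\|w_j-w_i-\delta\|_{L^4(P_i)}\le K\varepsilon D(1+|\delta|).$$

*(b) There is a set $E$ such that*
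$$P_i(E^c)\le Ke^{-D^{1/4}/K},\qquad P_j(E)\le Ke^{-D^{1/4}(s/s_j)^{1/2}/K}.$$

*(c) $\pi_iP_i(\Omega_{ij})\le K(\pi_i+\pi_j)D^{-2}$.*

**Proof** (a) The first claim is the triangle inequality for $\|\cdot\|_F$. For the second, use the identity
$$s_jw_j=s_iw_i+s\delta-2d^T(x-\xi_i)-|d|^2 .$$
We have $|d|^2\le\varepsilon Ds$. By Lemma 2(d), the $L^4(P_i)$ norm of $w_i$ is at most $K$, and that of $d^T(x-\xi_i)$ is at most $K|d|\sqrt{\varepsilon s}\le K\varepsilon s\sqrt D$. Dividing by $s_j$ gives the claim.

(b) If $D<16$, take $E$ empty. Assume then that $D\ge16$.

Suppose first that $|d|^2\ge\varepsilon s\sqrt D$, and take $E=\{d^T(x-\xi_j)>|d|^2/2\}$. On $E^c$ we have $d^T(x-\xi_i)\le-|d|^2/2$. For $k\in\{i,j\}$, $\|d^T(Y_k-\xi_k)\|_2\le|d|\sqrt{\varepsilon s_k}$. The threshold $|d|^2/2$ is at least $\frac12D^{1/4}(s/s_k)^{1/2}$ times this norm, so Lemma 2(d) gives both bounds.

Otherwise, $B=C_i-C_j$ satisfies $\|B\|_F\ge\varepsilon sD/2$. Put
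$$q(x)=(x-\xi_j)^TB(x-\xi_j)-\operatorname{tr}(BC_j),\qquad E=\{q>\|B\|_F^2/2\}.$$
Then $\|q(Y_j)\|_2\le\varepsilon s_j\|B\|_F$, and
$$\big\|q(Y_i)-\|B\|_F^2\big\|_2\le\|B\|_F\big(\varepsilon s+2|d|\sqrt{\varepsilon s}+|d|^2\big)\le4\varepsilon s\sqrt D\,\|B\|_F .$$
The threshold $\|B\|_F^2/2$ is at least $Ds/(4s_j)$ times the first norm and $\sqrt D/16$ times the second. Lemma 2(d) again gives both bounds.

(c) Insert this set in (9), with $t=D^{1/8}$. Since $D^{1/4}(s/s_j)^{1/2}\ge\frac12D^{1/4}+\frac12(s/s_j)^{1/2}$, the bound on $P_j(E)$ absorbs both $s/s_j$ and $e^t$. All three terms then decay faster than any power of $D$. ■

We can now prove the main result.

**Theorem 6** *For any $n$ Fisher-Bingham classes on $S^{p-1}$ and any priors,*
$$\Delta\le K\sum_{i<j}(\pi_i+\pi_j)\big(r^{-1/2}+\eta_{ij}\big)\le K(n-1)\big(r^{-1/2}+\eta\big),$$
*where $K$ is an absolute constant.*

**Proof** Since $\Delta\le1$, we may assume that $r>r_0$. We have $\Delta\le\sum_{i\ne j}\Delta_{ij}$, where
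$$\Delta_{ij}=\int_{\Omega_{ij}}(\pi_if_i-\pi_jf_j)_+\le\pi_iP_i(\Omega_{ij}).$$
It suffices to show that $\Delta_{ij}\le K(\pi_i+\pi_j)(\varepsilon+\eta_{ij})$. This is immediate if $\eta_{ij}>1$, and it follows from Lemma 5(c) if $\varepsilon D>1/4$.

In the remaining case $\delta$ is bounded, by (7). Lemma 5(a) then gives
$$\|\psi\|_{L^2(P_i)}\le K(\varepsilon D+|\delta|).$$
On $\Omega_{ij}$, inequality (8) and $1-e^{-\psi}\le|\psi|$ imply
$$\pi_if_i-\pi_jf_j\le\pi_if_i|\psi|+\pi_jf_j\big(e^{K_0\varepsilon T_j}-1\big).$$
By convexity, the last term integrates to at most $\pi_jK_0\varepsilon\,\mathbb E_je^{T_j}\le K\pi_j\varepsilon$. By Cauchy-Schwarz and Lemma 5(c), the integral of the first term over $\Omega_{ij}$ is at most
$$\pi_i\|\psi\|_{L^2(P_i)}P_i(\Omega_{ij})^{1/2}\le K(\pi_i+\pi_j)\frac{\varepsilon D+|\delta|}{D}.$$
Since $D\ge1$, the result follows from (7). ■

Rotations preserve the trace, and every Bingham distribution has $m=0$ and hence $\operatorname{tr}\Sigma=1$. This gives the following.

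**Corollary 7** *For trace-homoscedastic classes, $\Delta\le K(n-1)r^{-1/2}$ for all priors. This includes arbitrary rotations of one Fisher-Bingham distribution. It also includes every collection of Bingham distributions, with no relation required between their parameter matrices.*

## 5. Trace-Heteroscedastic Distributions

We now ask what happens when the traces differ. Consider a sequence of two-class problems with $r\to\infty$, and take $(i,j)=(1,2)$ in the definition of $\delta$. Put
$$L=\ln(f_1/f_2),\qquad G=\ln(g_1/g_2),\qquad\tau=\ln(\pi_2/\pi_1).$$
The Bayes rule compares $L$ with $\tau$, and the Gaussian rule compares $G$ with $\tau$.

Let $\lambda$ be the measure with density $\min(f_1,f_2)$. Its total mass $\Gamma$, the *overlap*, is twice the Bayes error under equal priors. Note that $\lambda(|L|>t)\le2e^{-t}$.

### 5.1 Necessity of the Trace Condition

**Lemma 8** *If $\Gamma\to0$, then $\Delta\to0$ uniformly in the priors. If $\Gamma$ is bounded away from zero, then $D$ and $\delta$ are bounded, $w_2-w_1-\delta\to0$ in probability under both classes, and*
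$$G-L-\delta(w_1+\delta/2)\to0\quad\text{in }\lambda\text{-measure}. \tag{10}$$

**Proof** Let $\Gamma\to0$. Along subsequences with $D\to\infty$, use Lemma 5(c). Along subsequences with $D$ bounded, we eventually have $s/s_j\le2$ for $j=1,2$. Use (9) for both ordered pairs, with $E=\{f_i>f_j\}$. Then $P_i(E^c)$ and $P_j(E)$ are at most $\Gamma$, and it suffices to let $t\to\infty$ slowly.

Now let $\Gamma$ be bounded away from zero. Since $\Gamma\le P_1(E^c)+P_2(E)$ for every $E$, Lemma 5(b) shows that $D$ is bounded. If $|\delta|\to\infty$ along a subsequence, Lemma 5(a) gives $w_2/\delta\to1$ under $P_1$, whereas $w_2/\delta\to0$ under $P_2$. This would force $\Gamma\to0$, so $\delta$ is bounded.

Lemma 5(a), applied in both orders, now gives the claim about $w_2-w_1$ and shows that $s_1/s_2\to1$. Subtracting the two copies of (4) gives (10), because $\lambda\le P_1$ and $\lambda\le P_2$. ■

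**Theorem 9** *For a sequence of Fisher-Bingham pairs with $r\to\infty$, the following are equivalent:*

*(i) $\Delta\to0$ for every fixed choice of priors;*

*(ii) $\Delta\to0$ uniformly in the priors;*

*(iii) $\min(\eta,\Gamma)\to0$.*

**Proof** Theorem 6 and Lemma 8, applied along subsequences, show that (iii) implies (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. By (7) and Lemma 8, there is a subsequence with $\Gamma\ge\Gamma_0>0$ and $\delta\to\delta_0\ne0$. By Lemma 2(b, c), we may also assume that $w_1$ converges under $P_1$ to a centered normal law, possibly degenerate. This law has no atom at $-\delta_0/2$. By (10), there are constants $t>0$ and $c\in(0,1)$ such that, eventually,
$$\lambda\big(|L|\le t,\ |G-L|\ge c\big)\ge\Gamma_0/2 .$$
At each point of this set, the two rules disagree for all $\tau$ in an open interval of length $c$ adjacent to $L$. The loss there is $\pi_2f_2|e^{L-\tau}-1|$. Writing $\Delta(\tau)$ for the reducible error at threshold $\tau$, we obtain
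$$\int_{-t-1}^{t+1}\Delta(\tau)\,d\tau\ge\frac{\Gamma_0}{2(1+e^{t+1})}\int_0^c(1-e^{-y})\,dy>0.$$
By bounded convergence, (i) fails. ■

### 5.2 Modelling vMF Classes with Different Concentrations

In the vMF simulations of Hamsici and Martinez (2007), the concentrations were bounded and the reducible error decreased with $p$. The next theorem shows that the worst case does not tend to zero, and gives its limit.

**Theorem 10** *Let the priors be equal, and put*
$$\Delta_*=\Phi\big(\sqrt{9\ln(9/8)}\big)-\Phi\big(\sqrt{8\ln(9/8)}\big)=0.0142\ldots$$
*Every sequence of Fisher-Bingham pairs with $A_1=A_2$ and $r\to\infty$ satisfies $\limsup\Delta\le\Delta_*$. The supremum of $\Delta$ over all vMF pairs on $S^{p-1}$ converges to $\Delta_*$ as $p\to\infty$.*

**Proof** By Lemma 8, we may pass to a subsequence with $\Gamma\ge\Gamma_0>0$ and $\delta\to\delta_0$. For some fixed $t$, the event $|L|\le t$ has probability at least $\Gamma_0/2$ under each class. Since $A_1=A_2$, the function $L$ is affine. Lemma 2(c) therefore forces its variance, and then its mean, to be bounded under each class. Thus $L$ is tight under both. It follows that $P_1$ and $P_2$ are mutually contiguous and that (10) holds in probability under both.

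By Lemma 2(b, c), along a further subsequence $(L,w_1)$ is asymptotically jointly normal under $P_1$. Denote the limiting variances by $\sigma^2$ and $\rho\le1$. The limiting mean of $w_1$ is zero.

We use Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6). They state that the limiting mean of $L$ under $P_1$ is $\sigma^2/2$. They also state that under $P_2$ the limit is normal with the same covariance, each mean being reduced by the covariance of that variable with $L$. Under $P_2$ we have $w_1=w_2-\delta_0+o_P(1)$, and $w_2$ has a centered limit. Hence the limiting covariance of $L$ and $w_1$ is $\delta_0$.

If $\sigma=0$, then $\Delta\le\frac12\int|f_1-f_2|\to0$. Otherwise, (10) shows that $G$ is asymptotically normal under the two classes, with means $\pm(\sigma^2+\delta_0^2)/2$ and variance $\sigma^2+(2+\rho)\delta_0^2$. Consequently,
$$\Delta\to\Phi\Big(\frac\sigma2\Big)-\Phi\bigg(\frac{\sigma^2+\delta_0^2}{2\sqrt{\sigma^2+(2+\rho)\delta_0^2}}\bigg). \tag{11}$$
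Now
$$9(\sigma^2+\delta_0^2)^2-8\sigma^2(\sigma^2+3\delta_0^2)=(\sigma^2-3\delta_0^2)^2\ge0 .$$
The limit in (11) is thus at most $\Phi(y)-\Phi(\sqrt{8/9}\,y)$, with $y=\sigma/2$. This expression is largest at $y^2=9\ln(9/8)$, which proves the upper bound.

For the lower bound, note that any $c>0$ and $\xi$ with $pc+|\xi|^2=1$ define a vMF, with $C=cI$ and $\kappa\mu=\xi/c$. Fix $\delta_0>0$ and, for large $p$, choose
$$c_1=p^{-2},\qquad c_2=c_1\big(1+\delta_0\sqrt{2/p}\big),\qquad \xi_2=b\,\xi_1+v,$$
where $v\perp\xi_1$ and $|v|^2=2\delta_0^2c_1$. The constraint on $|\xi_2|$ determines $b>0$, and $b=1+O(p^{-3/2})$.

Here $s_k=c_k\sqrt{2p}$, so $D$ is bounded and $\delta\to\delta_0$. Also $|u_1|^2=2(p-1)$, so $\rho=1$ by Lemma 2(b). The log-likelihood ratio is
$$L=\sqrt{p/2}\,(1-bc_1/c_2)\,w_1-v^Tx/c_2+\text{const},$$
and the coefficient of $w_1$ tends to $\delta_0$. By Lemma 2(b), the variance of $L$ under $P_1$ tends to $\delta_0^2+2\delta_0^2$.

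By Lemmas 2(b) and 5(a), $w_1$ and $v^Tx/c_2$ have bounded means under both classes. Since $\mathbb E_1L\ge0\ge\mathbb E_2L$, the mean $\mathbb E_1L$ is bounded too. Hence $\Gamma=\mathbb E_1\min(1,e^{-L})$ is bounded away from zero, and (11) applies with $\sigma^2=3\delta_0^2$:
$$\Delta\to\Phi\big(\sqrt{3/4}\,\delta_0\big)-\Phi\big(\sqrt{2/3}\,\delta_0\big). \tag{12}$$
The choice $\delta_0^2=12\ln(9/8)$ gives $\Delta_*$. ■

In this example $\eta\to\sqrt2\,\delta_0$, and (12) is of order $\delta_0$ when $\delta_0$ is small. The term $\eta$ in Theorem 6 therefore cannot be replaced by $o(\eta)$.

For vMF classes there is also an exact converse to the theorem of Hamsici and Martinez. Its second part shows that the dimensional term in Theorem 6 cannot be omitted.

**Proposition 11** *Let $p\ge3$, and consider two vMF classes with $\kappa_1,\kappa_2>0$ and $\mu_1\ne\pm\mu_2$. If the priors are equal and $\Delta=0$, then $\kappa_1=\kappa_2$. If $\kappa_1=\kappa_2$, the priors differ, and $L-\tau$ takes both signs, then $\Delta>0$.*

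**Proof** A vMF has mean $a\mu$. Its covariance has eigenvalue $\ell_\parallel$ along $\mu$ and $\ell_\perp=a/\kappa$ on $\mu^\perp$, with $\ell_\parallel<\ell_\perp$ (Hamsici and Martinez, 2007, proof of Proposition 4). Substituting these in $g$ gives, on the sphere,
$$\ln g=\kappa\mu^Tx-\tfrac12(\ell_\parallel^{-1}-\ell_\perp^{-1})(\mu^Tx-a)^2+\text{const}=\ln f-\gamma(\ln f+\mathcal H)^2+\text{const}.$$
Here $\gamma>0$, and the entropy $\mathcal H=-\mathbb E_0\ln f$ satisfies $d\mathcal H/d\kappa=-\kappa\ell_\parallel<0$.

In both cases of the statement $L-\tau$ takes both signs, so $\{L=\tau\}$ is a sphere of dimension $p-2\ge1$. Since $\mu_1\ne\pm\mu_2$, the variable $y=\ln f_1$ ranges over a nondegenerate interval on it. If $\Delta=0$, continuity gives $G=\tau$ there. The polynomial
$$\gamma_1(y+\mathcal H_1)^2-\gamma_2(y-\tau+\mathcal H_2)^2$$
is then constant, which forces $\gamma_1=\gamma_2$ and $\tau=\mathcal H_2-\mathcal H_1$. Thus, when $\Delta=0$, we have $\tau=0$ if and only if $\kappa_1=\kappa_2$. ■

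## 6. A Corrected Gaussian Classifier

The second form of (4) expresses the distortion through $m$ and $\Sigma$ alone. We can therefore remove it without computing $\kappa$, $A$ or the normalizing constant. For a cutoff $M$, define
$$\hat f(x)=\sqrt\pi\,\|\Sigma\|_F\;g(x)\,\exp\Big(\min\Big\{\frac{(m^T(x-m))^2}{\|\Sigma\|_F^2},\ \frac M2\Big\}\Big).$$
The cutoff prevents the correction from dominating far from the class. The corrected classifier maximizes $\pi_i\hat f_i(x)$.

**Theorem 12** *Let $r>r_0$ and $1\le M\le\sqrt r$. For any number of Fisher-Bingham classes and any priors, the reducible error of the corrected classifier is at most $K(r^{-1/2}+e^{-\sqrt M/K})$. In particular, it is $O(r^{-1/2})$ for $M=\sqrt r$.*

**Proof** For each class, Theorem 3 gives
$$\ln(\hat f/f)=\hat\zeta-\tfrac12(\hat w^2-M)_+,\qquad|\hat\zeta|\le K_0\varepsilon(T+\hat w^2).$$
Since $K_0\varepsilon\le1/2$ and $\varepsilon M\le1$,
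$$\ln(\hat f/f)\le K_0\varepsilon\big(T+\min(\hat w^2,M)\big)\le T/2+K_0 .$$
Using $e^y-1\le ye^y$, we obtain
$$\mathbb E_0(\hat f/f-1)_+\le K\varepsilon\,\mathbb E_0\big[(T+\hat w^2)e^{T/2}\big]\le K\varepsilon.$$
In the other direction,
$$\mathbb E_0(1-\hat f/f)_+\le\mathbb E_0|\hat\zeta|+\tfrac12\mathbb E_0(\hat w^2-M)_+\le K\big(\varepsilon+e^{-\sqrt M/K}\big).$$
Together these bound $\int|\hat f-f|$. The usual plug-in argument (Devroye et al., 1996) finishes the proof. If $j$ maximizes $\pi_j\hat f_j$, then $\max_i\pi_if_i-\pi_jf_j\le\sum_i\pi_i|\hat f_i-f_i|$, and we integrate this over the sphere. ■

## 7. Conclusions

We have determined when the Gaussian model is adequate for classifying Fisher-Bingham data of large effective dimensionality. Equal spectra, planar rotations and equal priors can all be dispensed with. What remains is the agreement of the traces, which is necessary and sufficient for asymptotic optimality at all priors when two classes overlap. For two equally likely vMF classes, the worst cost of unequal traces tends to about $1.42\%$. A correction computed from the same means and covariance matrices removes this cost.

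These results concern population moments, and we have not treated their estimation from samples. We have not computed the absolute constants, and we do not claim that the rate $r^{-1/2}$ is optimal. When $r$ is small, as for a Bingham distribution with one dominant axis, our bounds are uninformative, while the exact results of Hamsici and Martinez still apply to their special pairs.
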